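\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Nonseparable Sample Selection Models with an Unrestricted Censored Selection Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the censored selection model of Fern\'andez-Val, van Vuuren and Vella when the control function is estimated poorly or cannot be estimated at all. We prove a functional central limit theorem, and its bootstrap version, for the global structural functions without a functional form for either equation. Suppose there are $K$ covariate cells of comparable size and the outcome distribution has $s$ derivatives in the control function. The minimax rate is then $n^{-1/2}+\{K/(n\log n)\}^{(s+1)/2}$, so root-$n$ estimation is possible if and only if $K=O(n^{s/(s+1)}\log n)$. At most the logarithm is lost when the order of the selection probabilities must be estimated. We also show that, under completeness, three observations per cell identify the local effects.
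\end{abstract}

\noindent\textbf{JEL-codes:} C14, C21, C24

\section{Introduction}

This paper asks how much must be known about the selection equation to make inference in a nonseparable sample selection model with a censored selection rule. The standard example is a wage equation for those who report positive hours. Fern\'andez-Val, van Vuuren and Vella (2018), henceforth FVV, show that the rank of hours given the covariates is a control function. They use it to identify local and global structural functions (their Theorems 1--3). Their main inference result (Theorem 5) is a functional central limit theorem (FCLT), with a bootstrap counterpart, for the average structural function. It assumes a correct logit distribution regression for hours and a correct linear regression for wages, both of fixed dimension, and it trims the longest hours from the population. FVV leave open the theory for dimensions that grow with the sample size $n$.

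We remove both specifications and the trimming. We divide the covariates into $K$ cells and assume that the outcome distribution has $s\ge1$ derivatives in the control function. Our estimator matches cells by their selection probabilities and compares hours within cells. Under overlap, it satisfies an FCLT and a bootstrap FCLT for the average and distribution structural functions when $K=o(n^{s/(s+1)}\log n)$ (Theorem \ref{th:fclt}). This range is sharp, because the minimax rate with discrete covariates is
\[
n^{-1/2}+\Big(\frac{K}{n\log n}\Big)^{(s+1)/2}
\]
(Theorem \ref{th:lower}). These statements take as known the order of the selection probabilities among cells that differ only in the excluded variables. If that order is estimated, the FCLT holds for $K=o(n^{s/(s+1)})$. We also extend the identification theorem of FVV to cells of bounded size, where the control function cannot be recovered (Theorem \ref{th:id}).

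The paper adds to the literature on generated control variables, which includes Newey (2007), Imbens and Newey (2009), Hahn and Ridder (2019) and Chernozhukov et al.\ (2020). Escanciano and P\'erez-Izquierdo (2023) and Escanciano and Gazzei (2026) allow flexible first steps by using orthogonal moments. A first-order correction generally leaves the square of the first-step error. Here that is $K/n$, which restricts $K$ to $o(\sqrt n)$. The jackknife of Cattaneo, Jansson and Ma (2019) allows a first step of dimension $O(\sqrt n)$ when the second step is parametric.

The closest results beyond that range are those of Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al.\ (2026) on higher-order orthogonality; see also Robins et al.\ (2008). Orthogonality of order $q$ allows $K=o(n^{q/(q+1)})$ groups. Our problem differs in three respects. First, these authors start from a known smooth likelihood or moment function, whereas our cells carry unknown functions. Second, the outcomes needed to correct the bias may be missing because of the censoring. Third, we let the order of the correction grow with $n$, which gains a logarithm, and we prove that no further gain is possible.

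Several of our tools are borrowed. Truncating on hours to equalize selection goes back to Lee (1994), Chen (1997) and Honor\'e, Kyriazidou and Udry (1997). Unbiased estimation of a high-degree approximation, and lower bounds from nearly indistinguishable mixtures, follow Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao et al.\ (2015) and Wu and Yang (2016). The same logarithmic gain appears for binomial mixtures in Vinayak et al.\ (2019). Zeng et al.\ (2024) and Tan and Syrgkanis (2026) study treatment effects with many cells and no selection on unobservables. Our identification argument draws on the use of three measurements by Hu and Schennach (2008) and Vandermeulen and Scott (2019). We build the measurements from comparisons of hours.

Our FCLT does not contain that of FVV as a special case. Their functional forms permit a continuous treatment, many continuous covariates and extrapolation beyond the common support. We need a discrete treatment, overlap, and covariates that can be divided into nearly homogeneous cells. We make no claim of variance efficiency.

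Section \ref{s:model} states the model and Section \ref{s:id} treats identification. Section \ref{s:est} gives the estimator, its asymptotic theory and the lower bound. Section \ref{s:app} applies the theory to discrete and continuous covariates. The appendices contain the proofs.

\section{Model}\label{s:model}

We use the model and the basic assumption of FVV:
\begin{align}
Y&=g(X,Z_1,\varepsilon)\quad\text{if } C>0,\\
C&=\max\{h(Z,\eta),0\}.
\end{align}
The vector $Z$ contains the treatment $X$, the controls $Z_1$ and possibly some excluded variables. Neither $g$ nor $h$ is known, and $\varepsilon$ may have any dimension.

\begin{assumption}[Control Function]\label{a:cf}
The pair $(\varepsilon,\eta)$ is independent of $Z$, the scalar $\eta$ is uniform on $(0,1)$, and $h(z,\cdot)$ is strictly increasing.
\end{assumption}

Let $D=1(C>0)$ and call an individual with $D=1$ a worker. It is convenient to count ranks from the top, so we put
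\[
U=1-\eta,\qquad t(c,z)=P(C>c\mid Z=z),\qquad t(z)=t(0,z).
\]
For $c\ge0$, the events $\{C>c\}$ and $\{U<t(c,Z)\}$ agree almost surely, and $C$ has no positive atoms. For workers $U=t(C,Z)=1-V$, where $V=F_{C\mid Z}(C\mid Z)$ is the control function of FVV.

\section{Identification of objects of interest}\label{s:id}

\subsection{Local effects}

Write $W=(X,Z_1)$. The local distribution and average structural functions (LDSF and LASF) of FVV, indexed by $u=1-v$, are
\[
G(y,w,u)=P\{g(w,\varepsilon)\le y\mid U=u\},\qquad \mu(w,u)=\E[g(w,\varepsilon)\mid U=u].
\]
Let $S(u\mid w)=P\{t(Z)>u\mid W=w\}$ and $\bar u(w)=\sup\{u:S(u\mid w)>0\}$. FVV identify the local effects for $u<\bar u(w)$ by conditioning on $V$.

Suppose instead that we only observe groups of $T$ individuals who share a value of $Z$. Their unobservables $(\varepsilon_i,\eta_i)$ are i.i.d.\ and jointly independent of $Z$. The excluded part of $Z$ may be unobserved and of any dimension, as with a market effect on hours. Each group then has its own unknown selection rule, and $V$ cannot be computed.

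Comparisons within a group remain informative. Anyone with longer hours than a worker is also a worker, and has a smaller $U$. For bounded $\chi$, let $\mu_\chi(u)=\E[\chi(g(w,\varepsilon))\mid U=u]$. On $\{W=w,D_1=1\}$ we have, for $k\ne1$,
\begin{equation}\label{e:comp}
\E[\chi(Y_k)1(C_k>C_1)\mid Z,\varepsilon_1,\eta_1]=\int_0^{U_1}\mu_\chi(u)\,du .
\end{equation}
The selection rule does not appear on the right.

\begin{assumption}[Completeness]\label{a:comp}
If $f$ is bounded and $\int_0^{\bar u(w)}f(u)G(y,w,u)\,du=0$ for all $y$, then $f=0$ almost everywhere on $(0,\bar u(w))$.
\end{assumption}

This holds in the normal type 3 tobit model with correlated errors. It fails if $Y$ takes finitely many values or if $\varepsilon$ is independent of $\eta$.

\begin{theorem}[Identification from Small Groups]\label{th:id}
Let Assumption \ref{a:cf} hold and $\bar u(w)>0$. Suppose that only the law of $(D_iY_i,C_i)_{i\le T}$ given $W=w$ is known.
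\begin{itemize}
\item[(a)] In the model defined by Assumption \ref{a:comp}, $T=3$ identifies $S(\cdot\mid w)$, and it identifies $G(\cdot,w,u)$ for almost every $u<\bar u(w)$.
\item[(b)] In the model where $\E|g(w,\varepsilon)|<\infty$ and $\mu(w,\cdot)$ is a polynomial of degree at most $q$, $T=q+1$ identifies $\mu(w,\cdot)$.
\end{itemize}
\end{theorem}

Part (a) recovers the local effects over the same range of $u$ as Theorem 1 of FVV. By \eqref{e:comp}, the second and third members supply two measurements of $U_1$, and $Y_1$ supplies a third. Part (b) does not use completeness. The LASF in the application of FVV is quadratic in $V$, so three members suffice there too.

\subsection{Global effects}

Let $\cX$ be the support of $X$, which we take to be finite from now on. For $\cX_0\subseteq\cX$, define
\begin{align*}
G_S(y,x\mid\cX_0)&=P\{g(x,Z_1,\varepsilon)\le y\mid X\in\cX_0,\,C>0\},\\
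\mu_S(x\mid\cX_0)&=\E[g(x,Z_1,\varepsilon)\mid X\in\cX_0,\,C>0].
\end{align*}
The choice $\cX_0=\cX$ gives the distribution and average structural functions (DSF and ASF) of the selected population. The choice $\cX_0=\{x_0\}$ gives their versions for the treated. With $\pi=P(X\in\cX_0,C>0)$, Assumption \ref{a:cf} yields
\begin{equation}\label{e:tau}
\begin{gathered}
G_S(y,x\mid\cX_0)=\frac1\pi\sum_{x_0\in\cX_0}\tau(y,x,x_0),\\
\tau(y,x,x_0)=\E\Big[1(X=x_0)\int_0^{t(Z)}G(y,x,Z_1,u)\,du\Big].
\end{gathered}
\end{equation}
Thus $\tau$ depends only on $G$, $S$ and the law of $W$. Theorem \ref{th:id}(a) identifies it from groups of three under the support condition $\bar u(x,Z_1)\ge\bar u(x_0,Z_1)$.

\section{Estimation and inference}\label{s:est}

We now return to a random sample $(D_iY_i,C_i,Z_i)_{i\le n}$, and we use neither completeness nor a polynomial LASF. Partition the support of $Z_1$ into \emph{strata}. Partition the support of $Z$ into $K$ \emph{cells}, each lying within one stratum and one value of $X$. With discrete covariates, these can be the values of $Z_1$ and of $Z$.

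Put $m=n/K$. For a cell $a$, let $P_a=P(Z\in a)$ and $t_a=P(C>0\mid Z\in a)$. Let $n_a$ be its number of observations and $\widehat t_a$ its share of workers. We write $i\in a$ for $Z_i\in a$ and $\En$ for the sample mean.

We estimate $\tau(y,x,x)$ by $\En[1(X=x)D1(Y\le y)]$. The steps below concern a pair $x\ne x_0$. Cells with $X=x_0$ are called \emph{targets} and cells with $X=x$ are called \emph{donors}.

\subsection{Step 1: Matching of cells}

In each stratum, sort the targets and the donors separately by decreasing selection probability. Match the $k$th target $a$ to the $\lceil k/\Lambda\rceil$th donor, denoted by $b(a)$, where $\Lambda$ is a fixed integer. We distinguish two cases.

\emph{Known order.} The sorting uses no data. This is automatic when there is no excluded variable, since a stratum then has at most one target and one donor. It also holds when the controls are discrete and a scalar excluded variable shifts selection in a known direction.

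\emph{Estimated order.} The sorting uses the shares of workers in an independent pilot sample, such as a fixed fraction of the data set aside in advance.

\subsection{Step 2: Estimation of local objects}

Fix a target $a$ and let $b=b(a)$. Suppressing $y$, define
\[
G_a(u)=\E[G(y,x,Z_1,u)\mid Z\in a],\qquad M_a(u)=\int_0^uG_a(v)\,dv .
\]
For a worker in $b$, let $R$ be the value of $c\mapsto P(C>c\mid Z\in b)$ at her own hours. By \eqref{e:tau}, we need to estimate $M_a(t_a)$. An infeasible estimator is the average of $D1(R\le t_a)1(Y\le y)$ over cell $b$. Inserting sample ranks would create a bias that does not average out across cells. We instead smooth the indicator and estimate the smoothed weight almost without bias.

Let $\kappa$ be a kernel whose Fourier transform is real, even, infinitely differentiable, supported in $[-1,1]$ and equal to one near zero. Then $\kappa$ decays faster than any power, integrates to one and has all other moments equal to zero. For a small constant $c_0>0$, put
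\[
\lambda=c_0\sqrt{m\log n},\qquad f(v)=\int_{-\infty}^{\lambda v}\kappa(r)\,dr .
\]
Fix a positive integer $J$ and let $\cJ=\{-1,1,2,\dots,J\}$. Set $d_{-1}=1$ and let $d_1,\dots,d_J$ solve the Vandermonde system
\begin{equation}\label{e:d}
\sum_{j\in\cJ}d_j\,j^{-r}=0,\qquad r=1,\dots,J .
\end{equation}
The smoothed weight is
\[
\Psi(u)=\sum_{j\in\cJ}d_jf(\ell_j(u)),\qquad \ell_j(u)=t_a-t_b-j(t_b-u).
\]
The term $j=-1$ is $f(t_a-u)$, a smooth version of $1(u\le t_a)$. When $t_a$ is close to $t_b$, part of this weight falls on nonworkers. The other terms move that part onto workers by the reflection of Hestenes (1941).

For a vector $\xi$, let $\sigma_r(\xi)$ be the average of all products of $r$ entries with distinct indices, with $\sigma_0=1$. For a polynomial $p$, define
\begin{equation}\label{e:ustat}
p[\xi,\xi']=\sum_{r,r'\ge0}\frac{p^{(r+r')}(0)}{r!\,r'!}\,\sigma_r(\xi)\sigma_{r'}(\xi').
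\end{equation}
If $\xi$ and $\xi'$ are independent i.i.d.\ samples of length at least $\deg p$, this is unbiased for $p(\E\xi_1+\E\xi_1')$. Let $f_N$ be the Taylor polynomial of $f$ at zero of degree $N=\lceil m^{2/3}\rceil$. Put $\mathbf D_a=(D_k)_{k\in a}$ and, for a worker $i\in b$,
\[
\xi^{ij}=\big(j\,1(C_k>C_i)-(j+1)D_k\big)_{k\in b,\,k\ne i}.
\]
The estimated weights and the estimator of $M_a(t_a)$ are
\[
w_{ai}=\sum_{j\in\cJ}d_jf_N[\xi^{ij},\mathbf D_a],\qquad
\widehat M_a=\frac1{n_b}\sum_{i\in b}D_iw_{ai}1(Y_i\le y).
\]
We set $\widehat M_a=0$ if $\min(n_a,n_b)\le N$.

\subsection{Step 3: Estimation of global effects}

Summing over targets gives
\[
\widehat\tau(y,x,x_0)=\sum_a\frac{n_a}n\widehat M_a,\qquad
\widehat G_S(y,x\mid\cX_0)=\frac1{\widehat\pi}\sum_{x_0\in\cX_0}\widehat\tau(y,x,x_0),
\]
where $\widehat\pi=\En[D1(X\in\cX_0)]$. Replacing $1(Y\le y)$ by $Y$ throughout gives $\widehat\mu_S(x\mid\cX_0)$.

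\subsection{Inference}

For $x_0=x$, let $\psi_y=1(X=x)D1(Y\le y)$. For $x_0\ne x$, let $\zeta_a=D1(R\le t_a)\{1(Y\le y)-G_a(t_a)\}$ and
\begin{multline}\label{e:psi}
\psi_y=\sum_a1(Z\in a)\{M_a(t_a)+G_a(t_a)(D-t_a)\}\\
+\sum_a\frac{P_a}{P_{b(a)}}1(Z\in b(a))\{\zeta_a-\E[\zeta_a\mid Z\in b(a)]\}.
\end{multline}
Up to centering, the influence function of $\widehat G_S$ is
\[
\varphi_y=\frac1\pi\Big\{\sum_{x_0\in\cX_0}\psi_y-G_S(y,x\mid\cX_0)\,D1(X\in\cX_0)\Big\}.
\]

\begin{algorithm}[Multiplier Bootstrap]\label{alg}
(1) Let $\widehat R_i$ be the share of the cell of $i$ with longer hours than $i$. Estimate $M_a(t_a)$ by the average of $D_i1(\widehat R_i\le\widehat t_a)1(Y_i\le y)$ over $b(a)$. Estimate $G_a(t_a)$ by the average of $1(Y_i\le y)$ over the $\lceil\sqrt m\rceil$ workers in $b(a)$ whose $\widehat R_i$ is closest to $\widehat t_a$. (2) Form $\widehat\psi_y$ and $\widehat\varphi_y$ from these estimates, $\widehat R_i$ and $\widehat G_S$, replacing the remaining probabilities and cell means by sample analogs. (3) Draw independent standard normal $\omega_1,\dots,\omega_n$ and return $\mathbb Z_n^*(y)=n^{-1/2}\sum_i\omega_i(\widehat\varphi_{y,i}-\En\widehat\varphi_y)$.
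\end{algorithm}

\subsection{Asymptotic theory}

Fix $s\ge1$ and $B\ge\max(4,s+2)$. The structure and the partitions may change with $n$, so the results are uniform over all structures that meet the conditions below.

\begin{condition}[Cells]\label{c:cells}
(a) $K\le n^{1-1/B}$, and $1/(BK)\le P_a\le B/K$ for every cell. Also $P(X=x)\ge1/B$ and $t(z)\ge1/B$ for all $x$ and $z$. A pilot sample, if used, has at least $n/B$ observations. (b) There is $\Delta\le n^{-1/4}$ that bounds each of the following:
\begin{itemize}
\item[(i)] $|t(c,z)-t(c,z')|$, for $c\ge0$ and $z,z'$ in one cell;
\item[(ii)] $|G(y,x,z_1,u)-G(y,x,z_1',u)|$, for all $y,x,u$ and $z_1,z_1'$ in one stratum;
\item[(iii)] the total variation distance between the laws of $Z_1$ in two cells of one stratum.
\end{itemize}
\end{condition}

Part (b) holds with $\Delta=0$ when strata and cells are single values. Some lower bound on $P_a$ is needed. Without one, the lower bound of Zeng et al.\ (2024) rules out root-$n$ estimation beyond $K\asymp\sqrt n\log n$ even in the absence of selection.

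\begin{condition}[Smoothness]\label{c:smooth}
On the interval $I=[1/(2B),\sup_zt(z)]$, every function $u\mapsto G(y,w,u)$ has derivatives up to order $\lceil s\rceil-1$ bounded by $B$. The last of them is H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$.
\end{condition}

No smoothness is imposed in $y$ or $c$, or across cells.

\begin{condition}[Overlap]\label{c:overlap}
For each $x_0\in\cX_0$ and all $u$, almost surely,
\[
P\{X=x_0,\,t(Z)>u\mid Z_1\}\le B\,P\{X=x,\,t(Z)>u\mid Z_1\}.
\]
\end{condition}

Among workers with given $(Z_1,V)$, the odds of $x_0$ against $x$ are thus at most $B$. This quantifies the support assumptions of FVV. The two supports are allowed to share an endpoint.

Define
\[
r_n=\Delta^2+\begin{cases}\{K/(n\log n)\}^{(s+1)/2}&\text{with known order,}\\ (K/n)^{(s+1)/2}&\text{with estimated order.}\end{cases}
\]
Let $\mathbb Z_n$ be the centered Gaussian process with the covariance function of $y\mapsto\varphi_y$. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\mathbb R)$, and let $d^*_{BL}$ be this distance conditional on the data.

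\begin{theorem}[FCLT and Bootstrap FCLT for DSF and ASF]\label{th:fclt}
Let Assumption \ref{a:cf} and Conditions \ref{c:cells}--\ref{c:overlap} hold. Take $J\ge s$, $\Lambda=\lceil B^3\rceil$, and $c_0$ below a positive constant that depends only on $(J,B)$.
\begin{itemize}
\item[(a)] The estimator has the expansion
\[
\sup_y\big|\widehat G_S(y,x\mid\cX_0)-G_S(y,x\mid\cX_0)-(\En-\E)\varphi_y\big|=O_P(r_n)+o_P(n^{-1/2}),
\]
and $\sup_y|\widehat G_S-G_S|=O_P(n^{-1/2}+r_n)$.
\item[(b)] Suppose $\Delta=o(n^{-1/4})$. Suppose also that $K=o(n^{s/(s+1)}\log n)$ with known order, or $K=o(n^{s/(s+1)})$ with estimated order. Then
\[
d_{BL}\big(\sqrt n(\widehat G_S-G_S),\mathbb Z_n\big)\to0
\quad\text{and}\quad d^*_{BL}(\mathbb Z_n^*,\mathbb Z_n)\to_P0 .
\]
\item[(c)] Parts (a) and (b) hold for $\widehat\mu_S$, with $Y$ in place of $1(Y\le y)$, if the conditions hold with $\mu$ in place of $G$ and $\E[|g(w,\varepsilon)|^{2+1/B}\mid U=u]\le B$ for all $w$ and $u$.
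\end{itemize}
The conclusions hold jointly over the pairs $(x,\cX_0)$ that satisfy Condition \ref{c:overlap}. With estimated order, the laws in (b) are conditional on the pilot and both limits hold in probability.
\end{theorem}

The estimator uses $s$ only through the bound $J$, so it adapts to every $s\in[1,J]$.

For the converse, let $K\le n^{1-1/B}$ be even. Let $\mathcal P_n$ be the set of structures in which $X\in\{0,1\}$, $Z=(X,Z_1)$ takes $K$ values, and Assumption \ref{a:cf} and Conditions \ref{c:cells}--\ref{c:overlap} hold with single-valued cells and strata, $x=1$ and $\cX_0=\{0,1\}$. In this class $\Delta=0$ and the order is known.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $\theta=G_S(0,1\mid\cX_0)$, where $\cX_0$ is $\{0\}$ or $\{0,1\}$. There is $c_1>0$, depending only on $s$, such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\mathcal P_n}\
P\Big(|\widehat\theta-\theta|\ge c_1\Big[n^{-1/2}+\Big(\frac K{n\log n}\Big)^{(s+1)/2}\Big]\Big)\ge\frac14 .
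\]
The bound holds even if $Y$ is restricted to $\{0,1\}$, and therefore also for $\mu_S(1\mid\cX_0)$.
\end{theorem}

With $\Delta=0$ and known order, Theorems \ref{th:fclt}(a) and \ref{th:lower} give the exact minimax rate. Uniform root-$n$ estimation is then possible if and only if $K=O(n^{s/(s+1)}\log n)$. The second term of the lower bound is proved with a known LDSF, so it is entirely the cost of the unknown selection rule.

\section{Application: discrete and continuous covariates}\label{s:app}

With discrete covariates, every conditional distribution of hours is a saturated distribution regression. Theorem \ref{th:fclt} therefore covers a first step with $K$ function-valued coefficients. For $s=3$ and known order it allows $K=o(n^{3/4}\log n)$. Near that limit, sample ranks estimate the control function only at the rate $n^{-1/8}\sqrt{\log n}$.

Next let $Z$ have finitely many discrete values and $d$ continuous components on a cube. Suppose that their density is Lipschitz and bounded away from zero, and that $t(c,z)$ and the LDSF are uniformly Lipschitz in them. A regular grid gives $\Delta=O(K^{-1/d})$. The rate conditions of Theorem \ref{th:fclt}(b) hold if $n^{d/4}\ll K\ll n^{s/(s+1)}$. Such a $K$ exists for $d=1$, for $d=2$ if $s>1$, and for $d=3$ if $s>3$. In the last case the optimal rate for the first step is $n^{-1/5}$, which is slower than the usual requirement of $n^{-1/4}$.

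The wage application of FVV has controls that can be treated as discrete and one continuous excluded variable, out-of-work income. If participation falls with this income, the order in Step 1 is known and no pilot is needed. We do not reanalyze their data.

\section{Conclusion}

Under overlap, root-$n$ inference on global effects in the censored selection model requires neither a functional form nor an accurate estimate of the control function. Smoothness of the outcome distribution in the control function determines how many cells can be allowed, and we have found that number when the order of the selection probabilities is known. With estimated order, our upper and lower bounds on the number of cells differ by a factor $\log n$. Closing this gap, choosing the matching to minimize variance and assessing finite-sample performance remain open.

\appendix

\section{Proofs of Section \ref{s:id}}

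All expectations in this appendix are conditional on $W=w$, which we drop from the notation.

\subsection{Theorem \ref{th:id}(a)}

Let $\nu(du)=S(u)\,du$ on $(0,\bar u)$ and $\Phi_\chi(u)=\int_0^u\mu_\chi$. Let $\mathcal D$ be the linear space of functions $\alpha+\Phi_\chi$ with $\alpha\in\mathbb R$ and $\chi$ bounded. Members 2 and 3 are independent given $(Z,\varepsilon_1,\eta_1)$, and $P(D_1=1\mid\varepsilon_1,\eta_1)=S(U_1)$. Hence \eqref{e:comp} gives, for $f_k=\alpha_k+\Phi_{\chi_k}$,
\begin{equation}\label{e:three}
\E\Big[D_1\chi(Y_1)\prod_{k=2}^3\{\alpha_k+\chi_k(Y_k)1(C_k>C_1)\}\Big]=\int\mu_\chi f_2f_3\,d\nu .
\end{equation}
The left side is known.

\emph{Step 1: Density.} If a bounded $e$ satisfies $\int e\mu_\chi\,d\nu=0$ for all $\chi$, Assumption \ref{a:comp} gives $eS=0$. By the Hahn--Banach theorem, the functions $\mu_\chi$ are dense in $L^1(\nu)$. If $e\in L^2(\nu)$ is orthogonal to $\mathcal D$, Fubini's theorem gives $\int_0^{\bar u}\mu_\chi(u)\{\int_u^{\bar u}e\,d\nu\}\,du=0$ for all $\chi$. The inner integral is bounded and continuous, so it vanishes and $e=0$. Thus $\mathcal D$ is dense in $L^2(\nu)$.

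\emph{Step 2: An isometry.} Mark with primes a second structure that satisfies both assumptions and generates the same law. By \eqref{e:three} with $\chi=1$, the map $\alpha+\Phi_{\chi_2}\mapsto\alpha+\Phi'_{\chi_2}$ is well defined and preserves inner products. By Step 1, it extends to a unitary map $\mathcal T:L^2(\nu)\to L^2(\nu')$. It satisfies $\mathcal T1=1$ and $\mathcal T\iota=\iota$, where $\iota(u)=u=\Phi_1(u)$. For general $\chi$, \eqref{e:three} and continuity give $\mathcal T(\mu_\chi e)=\mu'_\chi\mathcal Te$ for all $e\in L^2(\nu)$. Iteration and the Weierstrass theorem extend this to
\begin{equation}\label{e:inter}
\mathcal T\{H(\mu_\chi)e\}=H(\mu'_\chi)\mathcal Te\qquad\text{for every continuous }H .
\end{equation}

\emph{Step 3: The isometry is the identity.} Choose $\chi_k$ with $\mu_{\chi_k}\to\iota$ in $L^1(\nu)$, and let $H$ be the projection onto $[0,1]$. Then $H(\mu_{\chi_k})\to\iota$ in $L^2(\nu)$. By \eqref{e:inter} with $e=1$, also $H(\mu'_{\chi_k})\to\mathcal T\iota=\iota$ in $L^2(\nu')$. Both sequences are uniformly bounded, so we can pass to the limit in \eqref{e:inter} and obtain $\mathcal T(\iota e)=\iota\mathcal Te$. Hence $\mathcal T\iota^r=\iota^r$, and
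\[
\int u^r\mu_\chi\,d\nu=\int u^r\mu'_\chi\,d\nu'\qquad\text{for all }r\ge0\text{ and all }\chi .
\]
Moments determine a finite signed measure on $[0,1]$. Taking $\chi=1$ gives $S=S'$. Taking $\chi=1(\cdot\le y)$ for rational $y$ gives $G=G'$ for almost every $u<\bar u$. \qed

\subsection{Theorem \ref{th:id}(b)}

Write $\mu(u)=\sum_{i=0}^q\beta_iu^i$ and $\vartheta_r=\E[t(Z)^r]$. For $r\le q+1$, the number $\vartheta_r=\E[D_1\cdots D_r]$ is known and positive. Let $0\le l\le q$ and suppose that $\beta_i$ is known for $i<l$. For $j=0,\dots,q-l$,
\[
\E\Big[D_1Y_1\prod_{k=2}^{j+1}1(C_k>C_1)\prod_{k=j+2}^{q-l+1}D_k\Big]=\sum_{i=0}^q\frac{\beta_i\vartheta_{i+q-l+1}}{i+j+1}.
\]
The terms with $i<l$ are known. What remains is a square linear system in the products $\beta_i\vartheta_{i+q-l+1}$, $i=l,\dots,q$. Its matrix has entries $1/(i+j+1)$, so it is a Cauchy matrix and is invertible. This identifies $\beta_l\vartheta_{q+1}$ and hence $\beta_l$. Induction on $l$ completes the proof. \qed

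\section{Proofs of Section \ref{s:est}}

\subsection{Notation}

Put $\gamma=1/(20B)$, $\delta=n^\gamma m^{-1/2}$ and $u_0=3/(4B)$. Condition \ref{c:cells} gives
\begin{equation}\label{e:sizes}
m\ge n^{20\gamma},\qquad \delta\le n^{-9\gamma},\qquad \Delta\le n^{-20\gamma}.
\end{equation}
We take $n$ large throughout. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $y$, the cell or the structure. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p.

\subsection{Auxiliary lemmas}

\begin{lemma}[Matching]\label{l:match}
The matching is well defined, and each donor serves at most $\Lambda$ targets. With known order, $t_a-t_{b(a)}\le2\Delta$. With estimated order, $\max_a(t_a-t_{b(a)})\le2\Delta+4\delta$ w.o.p., and
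\[
K^{-1}\sum_a(t_a-t_{b(a)})_+^{s+1}=O_P(\Delta^{s+1}+m^{-(s+1)/2}).
\]
\end{lemma}

\begin{proof}
Fix a stratum. Let $k_0(u)$ and $k_1(u)$ count its targets and donors with selection probability above $u$. Within a cell $a$ we have $|t(Z)-t_a|\le\Delta$. Integrating Condition \ref{c:overlap} at $u-\Delta$ over the stratum therefore gives $k_0(u)/(BK)\le B\,k_1(u-2\Delta)B/K$, that is, $k_0(u)\le\Lambda k_1(u-2\Delta)$. It follows that the $\lceil k/\Lambda\rceil$th largest donor probability exists and is at least the $k$th largest target probability minus $2\Delta$. This settles the case of known order.

Let $\mathbf t$ and $\tilde{\mathbf t}$ be the vectors of true and pilot probabilities of the targets, or of the donors, in a stratum. Sorting two vectors does not increase their $\ell^p$ distance for $1\le p\le\infty$. Hence $\mathbf t$ arranged in the pilot order is within $2\|\tilde{\mathbf t}-\mathbf t\|_p$ of $\mathbf t$ arranged in the true order. Binomial tail bounds give $\max_a|\tilde t_a-t_a|\le\delta$ w.o.p.\ and $\E|\tilde t_a-t_a|^{s+1}\lesssim m^{-(s+1)/2}$. The two claims follow by taking $p=\infty$ and $p=s+1$, and summing over strata in the second case.
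\end{proof}

For a donor $b$ and $u\le t_b$, let $L_b(u)=P(Y\le y,D=1,R\le u\mid Z\in b)$. Since $C$ has no positive atoms, $P(D=1,R\le u\mid Z\in b)=u$.

\begin{lemma}[Pooling]\label{l:pool}
Let $a$ be a target and $b=b(a)$.
\begin{itemize}
\item[(a)] $|L_b(u)-M_a(u)|\lesssim\Delta^2$ for $u_0\le u\le t_b$.
\item[(b)] $|\tau(y,x,x_0)-\sum_aP_aM_a(t_a)|\lesssim\Delta^2$.
\item[(c)] For a worker in $b$ with $R\ge u_0$, $|P(Y\le y\mid Z,C)-G_a(t_a)|\lesssim|R-t_a|+\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G(z_1,u)$ for $G(y,x,z_1,u)$ and let $M(z_1,u)=\int_0^uG(z_1,v)\,dv$. Choose $c\ge0$ with $P(C>c\mid Z\in b)=u$ and put $e=t(c,Z)-u$. On $b$, the variable $e$ has mean zero, $|e|\le\Delta$, and both $u$ and $u+e$ lie in $I$. Since $G(z_1,\cdot)$ is Lipschitz on $I$,
\[
L_b(u)=\E[M(Z_1,u+e)\mid Z\in b]=\E[M(Z_1,u)+G(Z_1,u)e\mid Z\in b]+O(\Delta^2).
\]
Both $G(\cdot,u)$ and $M(\cdot,u)$ vary by at most $\Delta$ over the stratum. The term in $e$ is therefore $O(\Delta^2)$. By Condition \ref{c:cells}(b)(iii), changing the conditioning cell from $b$ to $a$ in the other term costs $O(\Delta^2)$. This proves (a). The same expansion in cell $a$, with $c=0$, proves (b). For (c), note that $P(Y\le y\mid Z,C)=G(Z_1,U)$ and $|U-R|\le\Delta$.
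\end{proof}

Let $\bar f(v)=\int_{-\infty}^vf$, and let $\bar f_N$ be its Taylor polynomial at zero of degree $N+1$. Thus $\bar f_N'=f_N$. The next bound is deterministic.

\begin{lemma}[Weights]\label{l:weights}
Let $\xi$ and $\xi'$ have at least $m/(3B)$ entries each, all bounded by $J+1$ in absolute value. Let $v=\bar\xi+\bar\xi'$ be the sum of their means. If $c_0$ is below a constant depending only on $(J,B)$, then for every fixed integer $A\ge0$,
\[
|f_N[\xi,\xi']-1(v>0)|+|\bar f_N[\xi,\xi']-v_+|\lesssim n^\gamma(1+\lambda|v|)^{-A}.
\]
Moreover, $f_N-f$ is negligible on bounded intervals.
\end{lemma}

\begin{proof}
Integration by parts in the Fourier inversion formula gives $(1+|v|)^A|\kappa^{(r)}(v)|\lesssim(r+1)^A\lesssim2^r$, uniformly in $r$. Hence
\begin{equation}\label{e:der}
|f^{(r)}(v)|+|\bar f^{(r+1)}(v)|\lesssim(2\lambda)^r(1+\lambda|v|)^{-A},\qquad r\ge1 .
\end{equation}
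The kernel decays rapidly and has first moment zero. So $|f(v)-1(v>0)|$ and $|\bar f(v)-v_+|$ are also $O((1+\lambda|v|)^{-A})$.

The identity $\sigma_r(\xi)=\sum_k\binom rk\bar\xi^{\,r-k}\sigma_k(\xi-\bar\xi)$ turns \eqref{e:ustat} into
\begin{equation}\label{e:shift}
f_N[\xi,\xi']=\sum_{r+r'\le N}\frac{f_N^{(r+r')}(v)}{r!\,r'!}\,\sigma_r(\xi-\bar\xi)\,\sigma_{r'}(\xi'-\bar\xi').
\end{equation}
Taylor's theorem gives $|f_N^{(r)}(v)-f^{(r)}(v)|\lesssim(2\lambda)^{N+1}|v|^{N+1-r}/(N+1-r)!$ for $r\le N$. By the multinomial theorem, replacing $f_N$ by $f$ on the right of \eqref{e:shift} costs $O(\{12(J+1)\lambda\}^{N+1}/(N+1)!)$. This is negligible, because $\lambda/N\to0$ and $N$ exceeds a positive power of $n$. The case $r=0$ gives the last claim of the lemma.

We next bound the symmetric means; see Tao (2023) for inequalities of this kind. Let $e\in\mathbb R^k$ have sum zero and entries bounded by $E=2(J+1)$. For complex $z$ we have $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, and so $|\prod_i(1+ze_i)|\le\exp(kE^2|z|^2/2)$. The coefficient of $z^r$ in this product is $\binom kr\sigma_r(e)$. Apply Cauchy's estimate on $|z|^2=r/(kE^2)$, and use $\binom kr\ge(k/r)^r$ and $r^r\le\mathrm e^rr!$. This gives
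\[
|\sigma_r(e)|\le(\mathrm eE^2r/k)^{r/2}\le(\mathrm eE/\sqrt k)^r\sqrt{r!}.
\]
With $k\ge m/(3B)$ and $c_2=2\mathrm eE\sqrt{3B}$, the Cauchy--Schwarz inequality yields
\[
\sum_r\frac{(2\lambda)^r|\sigma_r(e)|}{r!}\le\sum_r\frac{(c_2\lambda/\sqrt m)^r}{\sqrt{r!}}\le\sqrt2\exp(c_2^2\lambda^2/m)=\sqrt2\,n^{c_2^2c_0^2}.
\]
Take $c_0$ with $2c_2^2c_0^2\le\gamma$. In \eqref{e:shift} with $f$ in place of $f_N$, the leading term is $f(v)$. The terms with $r+r'=1$ vanish. By \eqref{e:der}, the rest sum to $O(n^\gamma(1+\lambda|v|)^{-A})$. Only derivatives of order at least two enter this sum, so the same argument applies to $\bar f$.
\end{proof}

Call a family of functions $(\phi_y)_{y\in\mathbb R}$ \emph{regular} if $\phi_y=\phi_y^+-\phi_y^-$, where both parts are nondecreasing in $y$ and bounded uniformly in $n$. Its multiplier process is $n^{-1/2}\sum_i\omega_i(\phi_{y,i}-\En\phi_y)$.

\begin{lemma}[Regular Families]\label{l:reg}
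(a) For a nonrandom regular family, $\sqrt n(\En-\E)\phi_y$ is $O_P(1)$ uniformly in $y$. Its bounded Lipschitz distance from the centered Gaussian process with the same covariance tends to zero. The same holds in probability for the multiplier process given the data. These statements hold jointly for finitely many families. (b) If $\widehat\phi$ is a data-dependent regular family with $\sup_y\En(\widehat\phi_y-\phi_y)^2=o_P(1)$, the two multiplier processes differ by $o_P(1)$ uniformly in $y$.
\end{lemma}

\begin{proof}
We use two standard inequalities for a uniformly bounded class of $L^2$ radius $O(e)$, $0<e<1/2$, whose $L^2$ bracketing numbers grow at most polynomially in the inverse bracket size. The expected supremum of its empirical process is $O(e\sqrt{\log(1/e)}+n^{-1/2}\log(1/e))$ (van der Vaart, 1998, Lemma 19.36). The expected supremum of the corresponding Gaussian process is $O(e\sqrt{\log(1/e)})$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).

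For any probability measure $Q$, split $\mathbb R$ into $O(e^{-2})$ intervals, singletons allowed, on each of which $\int(\phi_y^++\phi_y^-)\,dQ$ varies by at most $e^2$. On each interval, $\phi_y$ lies between $\inf\phi^+-\sup\phi^-$ and $\sup\phi^+-\inf\phi^-$. This bracket has $L^2(Q)$ size $O(e)$. So the bracketing numbers are $O(e^{-2})$ for every $Q$. Part (b) follows from the Gaussian inequality, with $Q$ the empirical measure.

For (a), take this partition under $P$, and let $\bar y$ be a fixed point of the interval that contains $y$. The differences $\phi_y-\phi_{\bar y}$ have $L^2(P)$ norm $O(e)$. Chebyshev's inequality for the finitely many brackets shows that their empirical $L^2$ norm is $O(e)+o_P(1)$, uniformly in $y$. By the two inequalities, all three processes are uniformly close in probability to their values at $\bar y$, as $n\to\infty$ and then $e\to0$. For fixed $e$, those values form vectors of bounded dimension with bounded summands. Every subsequence has a further subsequence along which their covariance matrices converge. Along it, the Lindeberg theorem and the consistency of the sample covariance give the claims. Finitely many families are handled by stacking these vectors.
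\end{proof}

\subsection{Proof of Theorem \ref{th:fclt}}

Fix $x_0\ne x$. In Steps 1--5 we condition on the pilot and on the cell to which each observation belongs, and write $\E'$ for the conditional expectation. The cells are then independent i.i.d.\ samples. By Bernstein's inequality and Lemma \ref{l:match}, we may work on the event where
\[
|n_a/(nP_a)-1|\le\delta\ \text{ for all cells},\qquad t_a-t_{b(a)}\le2\Delta+4\delta\ \text{ for all targets}.
\]
In Steps 1--4, $y$ is fixed. We write $b=b(a)$.

\medskip\noindent\emph{Step 1: Bias in one cell.} We show that
\begin{equation}\label{e:bias}
|\E'\widehat M_a-M_a(t_a)|\lesssim\lambda^{-(s+1)}+(t_a-t_b)_+^{s+1}+\Delta^2 .
\end{equation}
Given observation $i$, the entries of $\xi^{ij}$ are i.i.d.\ with mean $jR_i-(j+1)t_b$. The conditional mean of $w_{ai}$ is therefore $\sum_jd_jf_N(\ell_j(R_i))$. By Lemma \ref{l:weights}, $\E'\widehat M_a$ equals $\int_0^{t_b}\Psi\,dL_b$ up to a negligible term. We omit negligible terms in the rest of this step.

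On $[0,u_0]$ we have $\ell_{-1}\ge1/(4B)$, and $\ell_j\le-1/(8B)$ for $j\ge1$. So $\Psi-1$ is negligible there. The supremum and the total variation of $\Psi$ are $O(1)$. Integration by parts and Lemma \ref{l:pool}(a) then give
\[
\int_0^{t_b}\Psi\,dL_b=M_a(u_0)+\int_{u_0}^{t_b}\Psi(u)G_a(u)\,du+O(\Delta^2).
\]
For this calculation, redefine $G_a$ outside $I$ so that it has bounded H\"older norm of order $s$ on $\mathbb R$. One can use its Taylor polynomials at the endpoints times a smooth cutoff. Redefine its primitive $M_a$ outside $I$ accordingly. Substitute $v=j(t_b-u)$ in the terms with $j\ge1$, and add and subtract the range $u>t_b$ in the term $j=-1$. We obtain
\begin{multline*}
\int_{u_0}^{t_b}\Psi G_a\,du=\int_{u_0}^\infty f(t_a-u)G_a(u)\,du\\
+\int_0^\infty f(t_a-t_b-v)\sum_{j\in\cJ}\frac{d_j}jG_a(t_b-v/j)\,dv .
\end{multline*}
The ranges $v>j(t_b-u_0)$ that were added for $j\ge1$ contribute negligibly.

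Integration by parts turns the first integral on the right into $\int\kappa(r)M_a(t_a-r/\lambda)\,dr-M_a(u_0)$. The moments of $\kappa$ vanish and $M_a$ has smoothness $s+1$, so this is $M_a(t_a)-M_a(u_0)+O(\lambda^{-(s+1)})$. In the second integral, \eqref{e:d} cancels the Taylor polynomial of $G_a$ at $t_b$, so the sum is $O(v^s)$. Finally, $|f(r)|\lesssim\{1+\lambda(-r)_+\}^{-s-2}$, which gives
\[
\int_0^\infty|f(t_a-t_b-v)|v^s\,dv\lesssim\lambda^{-(s+1)}+(t_a-t_b)_+^{s+1}.
\]
This proves \eqref{e:bias}.

\medskip\noindent\emph{Step 2: The sum of the weights.} For each $j\in\cJ$, almost surely,
\begin{equation}\label{e:sum}
\frac1{n_b}\sum_{i\in b}D_if_N[\xi^{ij},\mathbf D_a]
=\frac{\bar f_N[-\mathbf D_b,\mathbf D_a]-\bar f_N[-(j+1)\mathbf D_b,\mathbf D_a]}j .
\end{equation}
To see this, note that workers have no ties, so both sides are functions of the numbers of workers in $a$ and $b$. These are independent binomial variables. For every value of $(t_a,t_b)\in(0,1)^2$, both sides have expectation $\int_0^{t_b}f_N(\ell_j(u))\,du$. Completeness of the binomial family implies that the two functions coincide.

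Multiply \eqref{e:sum} by $d_j$ and sum over $j$. The first terms on the right cancel, since $\sum_jd_j/j=0$. W.o.p., $\widehat t_a\ge1/(2B)$ and $\widehat t_a-2\widehat t_b\le-1/(2B)$. By Lemma \ref{l:weights}, the remaining term with $j=-1$ is then $\widehat t_a$ up to a negligible error, and the others are negligible. Hence, w.o.p.,
\begin{equation}\label{e:sum2}
\frac1{n_b}\sum_{i\in b}D_iw_{ai}-\widehat t_a\quad\text{is negligible.}
\end{equation}

\medskip\noindent\emph{Step 3: Linearization in one cell.} Define
\[
M_a^\circ=G_a(t_a)\widehat t_a+\frac1{n_b}\sum_{i\in b}\zeta_{ai},\qquad
\rho_a=\widehat M_a-M_a^\circ,\qquad e_{ai}=D_i\{w_{ai}-1(R_i\le t_a)\}.
\]
By \eqref{e:sum2}, w.o.p.\ and up to a negligible term,
\[
\rho_a=\frac1{n_b}\sum_{i\in b}e_{ai}\{1(Y_i\le y)-G_a(t_a)\}.
\]
By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, w.o.p.\ the means of $\xi^{ij}$ and $\mathbf D_a$ add up to $\ell_j(R_i)+O(m^{-1/2}\log n)$ for all workers $i$ and all $j$. This error is $o(\delta)$, and $\lambda\delta\ge n^\gamma$. Lemma \ref{l:weights} therefore shows that $f_N[\xi^{ij},\mathbf D_a]-1\{\ell_j(R_i)>0\}$ is negligible whenever $|\ell_j(R_i)|>\delta$. Moreover, $\ell_{-1}(u)=t_a-u$, and
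\[
\ell_j(u)\le2(t_a-t_b)_+-|t_a-u|\qquad\text{for }j\ge1,\ u\le t_b .
\]
Counting workers by the DKW inequality, we conclude that w.o.p.:
\begin{itemize}
\item $e_{ai}$ is negligible except for $O(m(\delta+\Delta))$ workers, all with $|R_i-t_a|\lesssim\delta+\Delta$;
\item $e_{ai}=O(1)$ except for the $O(m\delta)$ workers with $\min_j|\ell_j(R_i)|\le\delta$, for whom $e_{ai}=O(n^\gamma)$.
\end{itemize}
Consequently
\begin{equation}\label{e:e}
\frac1m\sum_{i\in b}|e_{ai}|\lesssim n^\gamma\delta+\Delta,\qquad
\frac1m\sum_{i\in b}e_{ai}^2\lesssim n^{2\gamma}\delta+\Delta .
\end{equation}
Given all $(Z_i,C_i)$, the $e_{ai}$ are fixed and the outcomes are independent. Apply Lemma \ref{l:pool}(c) to the conditional mean of $\rho_a$ and Hoeffding's inequality to the rest. With \eqref{e:sizes}, this gives w.o.p.
\begin{equation}\label{e:rho}
\begin{split}
|\rho_a|&\lesssim(n^\gamma\delta+\Delta)(\delta+\Delta)+m^{-1/2}(n^{2\gamma}\delta+\Delta)^{1/2}\log n\\
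&\lesssim m^{-1/2}n^{-3\gamma}+\Delta^2 .
\end{split}
\end{equation}
By Lemma \ref{l:weights}, we also have $|\rho_a|\lesssim n^\gamma$ surely.

\medskip\noindent\emph{Step 4: Summation over cells.} Write
\[
\widehat\tau=\sum_a\frac{n_a}n\E'\widehat M_a+\sum_a\frac{n_a}n(M_a^\circ-\E'M_a^\circ)+\sum_a\frac{n_a}n(\rho_a-\E'\rho_a).
\]
In the last sum, group the targets by donor. There are at most $K$ groups, each has at most $\Lambda$ terms, and different groups are independent. Truncate $\rho_a$ at the bound \eqref{e:rho}. This leaves it unchanged w.o.p.\ and changes its mean negligibly. Since $n_a/n\lesssim1/K$ and $mK=n$, Hoeffding's inequality bounds the last sum w.o.p.\ by a constant times
\[
(m^{-1/2}n^{-3\gamma}+\Delta^2)\min(1,K^{-1/2}\log n)\lesssim n^{-1/2-2\gamma}+\Delta^2 .
\]
In the first sum, replace $\E'\widehat M_a$ by $M_a(t_a)$, using \eqref{e:bias}. The first two sums then equal $\En\psi_y$, except that $n_a/n_b$ stands in place of $P_a/P_b$ in \eqref{e:psi}. That discrepancy is a sum of at most $n$ independent centered terms of size $O(\delta/n)$. It is $O(\delta n^{-1/2}\log n)$ w.o.p. Therefore, for each $y$, w.o.p.
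\begin{equation}\label{e:point}
|\widehat\tau-\En\psi_y|\lesssim n^{-1/2-2\gamma}+\lambda^{-(s+1)}+\Delta^2+\frac1K\sum_a(t_a-t_{b(a)})_+^{s+1}.
\end{equation}
By Lemma \ref{l:match}, the right side is $o(n^{-1/2})+O_P(r_n)$.

\medskip\noindent\emph{Step 5: Uniformity in $y$.} The difference $\widehat\tau-\En\psi_y$ has two parts. The first is $\sum_i\varpi_i1(Y_i\le y)$, where
\[
\varpi_i=\frac{D_i}n\sum_{a:\,i\in b(a)}\Big\{\frac{n_a}{n_b}w_{ai}-\frac{P_a}{P_b}1(R_i\le t_a)\Big\}=O(n^{\gamma-1}).
\]
The second is a linear combination of $M_a(t_a)$, $G_a(t_a)$ and $L_b(t_a\wedge t_b)$, with coefficients that are $O(1/K)$ and free of $y$. These three functions are nonrandom and nondecreasing in $y$. Split $\mathbb R$ into $O(n^3)$ singletons and open intervals such that
\[
P(Y\le y,D=1)+K^{-1}\sum_a\{M_a(t_a)+G_a(t_a)+L_b(t_a\wedge t_b)\}
\]
varies by at most $n^{-3}$ on each. With probability $1-O(1/n)$, no open interval contains two observed outcomes. The difference $\widehat\tau-\En\psi_y$ then varies by $O(n^{\gamma-1})$ on each piece. Applying \eqref{e:point} at one point of each piece shows that \eqref{e:point} holds uniformly in $y$ with probability $1-O(1/n)$.

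\medskip\noindent\emph{Step 6: Expansion and FCLT.} From now on we condition only on the pilot. Lemma \ref{l:pool}(b) gives $\E\psi_y=\tau+O(\Delta^2)$, and so $\E\varphi_y=O(\Delta^2)$. For $x_0=x$ we have $\widehat\tau=\En\psi_y$ exactly. By definition,
\[
\widehat G_S-G_S=\frac\pi{\widehat\pi}\En\varphi_y+\frac1{\widehat\pi}\sum_{x_0\in\cX_0}(\widehat\tau-\En\psi_y).
\]
Here $\pi\ge B^{-2}$ and $\widehat\pi-\pi=O_P(n^{-1/2})$. The families $\psi_y$ and $\varphi_y$ are regular, because each observation enters at most $\Lambda$ terms of \eqref{e:psi} and $P_a/P_b\le B^2$. Step 5 and Lemma \ref{l:reg}(a) now give part (a). The rate conditions in (b) say that $\sqrt n\,r_n\to0$, so they also give the first claim of (b).

\medskip\noindent\emph{Step 7: Bootstrap FCLT.} W.o.p., $|\widehat R_i-R_i|\le\delta$ for all workers and $|\widehat t_a-t_a|\le\delta$ for all cells. The indicators $1(\widehat R_i\le\widehat t_a)$ and $1(R_i\le t_a)$ then differ for $O(m\delta)$ workers in $b(a)$. The workers used to estimate $G_a(t_a)$ have $|R_i-t_a|\lesssim\delta+\Delta$. By Lemma \ref{l:pool} and Hoeffding's inequality, for each $y$ the estimates of $G_a(t_a)$, $M_a(t_a)$ and $L_b(t_a\wedge t_b)$ in Algorithm \ref{alg} have error $O(n^{-\gamma})$ w.o.p. The same holds for left limits in $y$, by Fatou's lemma. The estimates and the estimands are monotone in $y$. A grid of $n$ quantiles of each estimand therefore makes the bound uniform in $y$ and $a$.

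It follows that $\sup_y\En(\widehat\psi_y-\psi_y)^2=o_P(1)$. The family $\widehat\psi_y$ is regular w.o.p., so Lemma \ref{l:reg}(b) applies. The remaining term of $\mathbb Z_n^*$ is $\widehat G_S/\widehat\pi$ times a single $O_P(1)$ variable, and $\widehat G_S$ is uniformly consistent by (a). Hence $\mathbb Z_n^*$ is uniformly within $o_P(1)$ of the multiplier process of $\varphi_y$. Lemma \ref{l:reg}(a) completes the proof of (b).

\medskip\noindent\emph{Step 8: The ASF.} For workers, write $Y_i=\mu_i+\tilde Y_i$ with $\mu_i=\mu(W_i,U_i)$. Lemma \ref{l:pool} and Steps 1--4 use only that $1(Y_i\le y)$ is bounded and that its conditional mean satisfies Conditions \ref{c:cells} and \ref{c:smooth}. They therefore apply to the bounded variable $\mu_i$.

The residuals add $\sum_i\varpi_i\tilde Y_i$ to $\widehat\tau-\En\psi$. Given all $(Z_i,C_i)$, they are independent and centered with bounded variance. By \eqref{e:e}, $\sum_i\varpi_i^2\lesssim(n^{2\gamma}\delta+\Delta)/n$ w.o.p. The added term is thus $o_P(n^{-1/2})$, which proves the expansion. The influence function has a bounded moment of order $2+1/B$, so Lyapunov's theorem gives the normal approximation.

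For the bootstrap, $\widehat\psi$ is linear in the outcomes, and Step 7 covers the part that comes from $\mu_i$. The residual part of $\widehat\psi_i-\psi_i$ has two kinds of terms. One is $\tilde Y_i$ times a weight whose empirical mean square is $o_P(1)$. The others are boundedly many linear combinations of residuals, with squared coefficients summing to $O(m^{-1/2})$. All weights and coefficients are functions of the $(Z_k,C_k)$. The conditional Markov inequality gives $\En(\widehat\psi-\psi)^2=o_P(1)$. The bootstrap draws are conditionally normal, and the moment bound now makes their covariance matrix consistent. This proves (c). \qed

\subsection{Proof of Theorem \ref{th:lower}}

Let $Z$ be uniform on $\{0,1\}\times\{1,\dots,K/2\}$, with $t(1,a)=1$ and $t(0,a)=t_a$. Take $h(z,\eta)=1-(1-\eta)/t(z)$, so that the hours of workers are uniform on $(0,1)$ in every cell. Let $\varepsilon=(\eta,\varepsilon_2)$, with $\varepsilon_2$ uniform and independent of $\eta$. For a function $\Gamma:[0,1]\to[0,1]$, put
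\[
g(0,z_1,\varepsilon)=0,\qquad g(1,z_1,\varepsilon)=1\{\varepsilon_2>\Gamma(U)\}.
\]
This structure is in $\mathcal P_n$ if all $t_a\ge1/4$ and $\Gamma$ satisfies Condition \ref{c:smooth}. With $M(u)=\int_0^u\Gamma$, we have
\begin{equation}\label{e:theta}
\theta=\frac{\sum_aM(t_a)}{\sum_at_a}\ \text{ if }\cX_0=\{0\},\qquad
\theta=\frac{\sum_a\{M(t_a)+M(1)\}}{\sum_a(t_a+1)}\ \text{ if }\cX_0=\{0,1\},
\end{equation}
and the ASF is $1-\theta$. It suffices to prove the bound with the larger of its two terms.

\medskip\noindent\emph{Step 1: The first term.} Take all $t_a=1$ and $\Gamma\equiv1/2\pm c_3n^{-1/2}$. The two values of $\theta$ differ by $2c_3n^{-1/2}$. The Kullback--Leibler divergence between the sample laws is $O(c_3^2)$. For small $c_3$, their total variation distance is at most $1/2$. Every estimator then errs by at least $c_3n^{-1/2}$ with probability at least $1/4$ under one of them.

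We may now assume that the second term is the larger. Then $K\ge\sqrt n$.

\medskip\noindent\emph{Step 2: Two priors.} Let $m_0=\lceil m\rceil$ and $\lambda_0=16\sqrt{m_0\log n}$. Let $\chi$ be a smooth function that is zero on $[0,1/8]$ and one on $[1/4,1]$. Put
\[
M(u)=u/2+c_4\lambda_0^{-(s+1)}\chi(u)\sin(\lambda_0\log u),\qquad \Gamma=M'.
\]
The $r$th derivative of $\Gamma-1/2$ is $O(c_4\lambda_0^{r-s})$ for $r\le\lceil s\rceil$. So $\Gamma$ is admissible for a small $c_4$ that depends only on $s$. Under the prior $\Pi_\pm$, let the $t_a$ be i.i.d.\ with density proportional to $1\pm\sin(\lambda_0\log t)$ with respect to the $\mathrm{Beta}(m_0,m_0)$ law. That is the law of the median of $2m_0-1$ uniforms. Hence all $t_a\ge1/4$ w.o.p.\ under both priors.

Suppose $Q\sim\mathrm{Beta}(\alpha,\beta)$, where $\beta\ge m_0$ is an integer and $\alpha+\beta\le4m_0$. For $\omega\ge\lambda_0$ and large $n$,
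\begin{equation}\label{e:beta}
|\E Q^{\mathrm i\omega}|=\prod_{l=0}^{\beta-1}\Big|\frac{\alpha+l}{\alpha+l+\mathrm i\omega}\Big|
\le\Big(1+\frac{16\log n}{m_0}\Big)^{-m_0/2}\le n^{-4}.
\end{equation}

\medskip\noindent\emph{Step 3: The priors cannot be distinguished.} The $Z_i$ have the same law under both priors, and w.o.p.\ every cell has at most $2m$ observations. Condition on such values. The likelihood depends on $t_a$ only through the number $k_a$ of workers among the $n_a$ members of cell $(0,a)$. Under the $\mathrm{Beta}(m_0,m_0)$ prior, the posterior of $t_a$ is $\mathrm{Beta}(m_0+k_a,m_0+n_a-k_a)$. Relative to that prior, the marginal law of $k_a$ under $\Pi_\pm$ has density
\[
\frac{1\pm\E[\sin(\lambda_0\log t_a)\mid k_a]}{1\pm\E\sin(\lambda_0\log t_a)}=1+O(n^{-4}),
\]
by \eqref{e:beta}. The cells are independent and $K\le n$. So the total variation distance between the two mixture laws of the sample tends to zero.

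\medskip\noindent\emph{Step 4: The priors separate $\theta$.} Use $2\sin^2v=1-\cos2v$ and \eqref{e:beta} at $\omega=\lambda_0$ and $\omega=2\lambda_0$. The mean of $\sin(\lambda_0\log t_a)$ under $\Pi_\pm$ is then $\pm1/2+O(n^{-4})$. Since $K\to\infty$, the average of these variables over $a$ tends to $\pm1/2$ in probability. We have $M(1)=1/2$, and both denominators in \eqref{e:theta} are at most $K$. Hence, with $\Pi_\pm$-probability tending to one,
\[
\pm(\theta-1/2)\ge c_4\lambda_0^{-(s+1)}/8 .
\]
An estimator with error below $c_4\lambda_0^{-(s+1)}/8$ would reveal the prior through the sign of $\widehat\theta-1/2$. By Step 3, it must fail with probability at least $1/2-o(1)$ under one of the priors, and so at some member of $\mathcal P_n$. Since $\lambda_0^{-(s+1)}\asymp\{K/(n\log n)\}^{(s+1)/2}$, the theorem follows. \qed

\end{document}
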